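\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,bbm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\Df}{\mathsf{D}_{\mathsf{f}}}
\newcommand{\KL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
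\newcommand{\sJ}{\mathsf{J}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Memory Limits for Neural Estimation of $\mathsf{f}$-Divergences\\ over the Barron Class in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural estimator maximizes an empirical variational objective over a $k$-neuron network. When the log density ratio lies in the Barron class, the exact maximum is known to estimate the Kullback-Leibler (KL) divergence from $n$ samples at rate $k^{-1/2}+n^{-1/2}$. This guarantee leaves out the error of training. We prove an unconditional lower bound that includes it. Consider any procedure that scans $n$ pairs of samples from $[0,1]^d$ at most $p$ times, always in the same order, and retains $kd$ bits, roughly the size of a $k$-neuron network. If $d\geq\log^2 n$, its worst-case error over the Barron class is at least $(kp)^{-1/2}+n^{-1/2}$, up to a factor $O(\log^4 n)$. This holds for the KL and chi-squared divergences, the squared Hellinger distance, and mutual information. If, in addition, $d$ is at most polynomial and $p$ at most polylogarithmic in $n$, the bound for the three divergences is tight up to logarithmic factors. It is attained by storing about $k$ samples and discarding the rest. For total variation the corresponding rate is $k^{-1/4}+n^{-1/4}$. In this regime the parametric rate therefore requires memory comparable to the whole data set, and for large samples the optimization error dominates the approximation and estimation errors. In fixed dimension the lower bounds hold with a further loss of $n^{O(1/\sqrt d)}$.
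\end{abstract}

\section{INTRODUCTION}

Many tasks in inference and generative modeling require the value of a statistical distance (SD) between two distributions $P$ and $Q$ that are seen only through samples. For $\ff$-divergences this value solves a maximization problem. The Kullback-Leibler (KL) divergence, for instance, satisfies
\begin{equation}
\KL(P\|Q)=\sup_{g}\ \EE_P[g]-\EE_Q\big[e^{g}-1\big], \label{eq:var}
\end{equation}
and the maximizer is $\log\frac{\dd P}{\dd Q}$.

Estimators built from kernels or nearest neighbors have a well-developed theory under smoothness conditions on the densities \citep{kandasamy,berrett}. Variational estimators \citep{nguyen} instead replace the expectations in \eqref{eq:var} by sample means and restrict $g$ to a function class. They need assumptions only on the density ratio. When the class is a neural network (NN), the result is a neural estimator (NE) \citep{belghazi}. Its practical appeal is that it can be trained by sweeping over the data while keeping only the network in memory.

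\subsection{Neural Estimation and the Optimization Error}

\citet{szg} gave non-asymptotic error bounds for NEs of the KL and $\chi^2$ divergences and the squared Hellinger distance. They assume that the optimal discriminator lies in the class of \citet{barron}. For KL divergence, with $k$ neurons, $n$ samples and a known Barron radius, their bound is $O(k^{-1/2}+\sqrt{k/n})$. \citet{sg} improved it to $O(k^{-1/2}+n^{-1/2})$, which is the parametric rate once $k$ is proportional to $n$. Both works analyze the exact maximum of the empirical objective. \citet{szg} leave open the optimization error, that is, the gap between this maximum and the value that training delivers. Guarantees for particular computable estimators have appeared since. \citet{foss} treat random features, and \citet{bach} treats closed-form spectral estimators.

The question behind these works is how accuracy depends on the size of the model and on the number of samples. For the exact maximum, the term $k^{-1/2}$ is loose. The objective is flat at its maximizer, so the approximation error is $O(1/k)$ (Proposition~\ref{prop:exact}), and about $\sqrt n$ neurons give the parametric rate. We ask whether any training method can realize this saving.

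This is a question about memory. \citet{raz} showed that learning parities requires either quadratic memory or exponentially many samples. His method was extended to sparse parities \citep{kol}, to general classes \citep{grt}, to testing \citep{gkr}, and to a constant number of passes \citep{lyu}. For a signal of small amplitude $\rho$, \citet{gklr} proved a one-pass memory bound proportional to $1/\rho$ and conjectured $1/\rho^2$. Recent preprints address this conjecture \citep{lpn}, noiseless parities with a growing number of passes \citep{passes}, and single-pass testing in high-dimensional models \citep{hds}. Following \citet{shamir}, \citet{dagan} obtained multi-pass bounds proportional to $1/\rho^2$. Their bounds require $\rho$ to be polynomially small in the number of hypotheses, whereas we need far more hypotheses than that. On finite alphabets, memory-limited estimation of entropy and mutual information is studied by \citet{acharya} and \citet{berg}. We are not aware of an earlier memory lower bound for divergence estimation over the Barron class.

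\subsection{Contributions}

We model training as an arbitrary procedure that makes $p$ passes over the data in a fixed order and carries $kd$ bits from one sample to the next. The architecture, loss, optimizer and running time are unrestricted. For $d\geq\log^2 n$, we show that the worst-case error of every such procedure over the Barron class is
\[
\Omega\Big(\big((kp)^{-1/2}+n^{-1/2}\big)\big/\log^4 n\Big).
\]
The bound holds for every $\ff$-divergence whose generator has a positive continuous second derivative (Theorem~\ref{thm:main}), and for mutual information. A one-pass estimator matches the divergence bound up to logarithmic factors when $d$ is at most polynomial and $p$ at most polylogarithmic in $n$. In this regime there are three consequences.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item The minimax tradeoff between model size and sample size is $k^{-1/2}+n^{-1/2}$, up to logarithms. The parametric rate requires a model nearly as large as the data set (Corollary~\ref{cor:rate}).
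\item Suppose that $n\geq dk^2$, that $k$ grows faster than any power of $\log n$, and that weights have polylogarithmic precision. Then the worst-case optimization error of the NE of \citet{szg} is at least about $k^{-1/2}$, while its other two errors total $O(1/k)$ (Corollary~\ref{cor:opt}).
\item For the total variation (TV) distance, another case raised by \citet{szg}, the minimax tradeoff is $k^{-1/4}+n^{-1/4}$, up to logarithms (Theorem~\ref{thm:tv}).
\end{enumerate}
Our lower bounds cover all $d\geq2$ at the price of a factor $n^{O(1/\sqrt d)}$. Gradient methods that reshuffle the data are covered only with $p$ equal to the number of gradient steps (Remark~\ref{rem:model}).

The main technical result is Theorem~\ref{thm:detect}. It says that a random cosine of amplitude $\rho$ cannot be detected, even with a tiny advantage, unless $kp$ is at least about $1/\rho^2$. The exponent $2$ is essential, since a bound of order $1/\rho$ would only reproduce the approximation error $1/k$.

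\subsection{Notation}

Throughout, $d\geq2$, $\X=[0,1]^d$, and $U$ is the uniform distribution on $\X$. We also view $U$ as Haar measure on the torus $\TT^d=\RR^d/\ZZ^d$. We write $\ee(z)=e^{2\pi \mathrm{i}z}$, $[n]=\{1,\ldots,n\}$, and $z_+=z\vee0$, where $\vee$ and $\wedge$ denote maximum and minimum. Logarithms are natural. For a vector, $\|\cdot\|_r$ is the $\ell^r$ norm. For a random variable, it is the $L^r$ norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the generator $\ff$ and the Barron radius $M$, but never on $d,n,k,p$. The notation $\tilde\Theta$ hides powers of $\log n$. All maps are Borel.

\section{Background and Preliminaries}

\paragraph{Statistical distances.}
For $P\ll Q$, let $\Df(P\|Q):=\EE_Q\big[\ff\big(\frac{\dd P}{\dd Q}\big)\big]$. We call $\ff$ \emph{regular} if it is twice continuously differentiable on $(0,\infty)$, with $\ff''>0$ and $\ff(1)=0$. The generators $r\log r-r+1$, $(r-1)^2$ and $(\sqrt r-1)^2$ are regular. They give the KL divergence, the $\chi^2$ divergence and the squared Hellinger distance. The TV distance, denoted by $\TV(P,Q)$, has the non-regular generator $|r-1|/2$.

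For regular $\ff$, put $\gamma_1(z)=\ff'(e^z)$ and $\gamma_2(z)=e^z\ff'(e^z)-\ff(e^z)$, and define
\begin{equation}
\sJ(g):=\EE_P[\gamma_1\circ g]-\EE_Q[\gamma_2\circ g]. \label{eq:J}
\end{equation}
For KL divergence this is the objective in \eqref{eq:var}. If $\dd P=e^f\dd Q$, then
\[
\Df(P\|Q)-\sJ(g)=\EE_Q\big[\ff(e^f)-\ff(e^g)-\ff'(e^g)(e^f-e^g)\big].
\]
By Taylor's theorem, whenever $|f|,|g|\leq3M$,
\begin{equation}
c\|f-g\|_{L^2(Q)}^2\leq\Df(P\|Q)-\sJ(g)\leq C\|f-g\|_{L^2(Q)}^2. \label{eq:bregman}
\end{equation}

\paragraph{Function classes.}
For $w\in\RR^d$, let $|w|_\X:=\sup_{x\in\X}|w\cdot x|$. Then $\|w\|_1/2\leq|w|_\X\leq\|w\|_1$.

\begin{definition}[Barron class]
For $M>0$, the class $\cB_M$ consists of the real functions on $\X$ of the form $f(x)=\int e^{\mathrm{i}w\cdot x}F(\mathsf{d}w)$, where $F$ is a complex Borel measure and
\[
|f(0)|\vee\int|w|_\X\,|F|(\mathsf{d}w)\leq M.
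\]
We let $\cP_M$ be the set of pairs $(P,Q)$ of distributions on $\X$ with $\dd P=e^f\dd Q$ for some $f\in\cB_M$.
\end{definition}

Every $f\in\cB_M$ satisfies $|f|\leq2M$. With $\phi(z)=1/(1+e^{-z})$, the NN class $\cG_k^*(M)$ of \citet{szg} consists of the functions
\[
g(x)=b_0+\sum_{i=1}^k\beta_i\phi(w_i\cdot x+b_i)
\]
with $|b_0|\leq M$, $|\beta_i|\leq2M/k$ and $\|w_i\|_\infty\vee|b_i|\leq\sqrt k\log k$ for $i\in[k]$.

\paragraph{Random signs.}
Let $\epsilon_1,\epsilon_2,\ldots$ be independent uniform signs. For a class $\cG$ of functions on $\X$, set
\[
\Rad_N(\cG):=\sup_{x_1,\ldots,x_N\in\X}\EE\sup_{g\in\cG}\bigg|\frac1N\sum_{i=1}^N\epsilon_ig(x_i)\bigg|.
\]
Suppose $\gamma$ is $L$-Lipschitz on an interval that contains $0$ and the range of $\cG$. For i.i.d.\ $X_i$, symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{ledoux} give
\begin{equation}
\EE\sup_{g\in\cG}\bigg|\frac1N\sum_{i=1}^N\gamma(g(X_i))-\EE\gamma(g(X_1))\bigg|\leq4L\,\Rad_N(\cG). \label{eq:sym}
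\end{equation}
The lower bounds use the following inequality; see also \citet[Theorem 9.21]{odonnell}.

\begin{theorem}[\citealp{bonami}]\label{thm:bonami}
Let $Z=\sum_{I}c_I\prod_{i\in I}\epsilon_i$, where $I$ ranges over the $a$-element subsets of $[n]$ and $c_I\in\RR$. For every $r\geq2$,
\[
\EE|Z|^r\leq(r-1)^{ar/2}\Big(\sum\nolimits_Ic_I^2\Big)^{r/2}.
\]
\end{theorem}

\section{Neural Estimation with Limited Memory}

Let $X^n\sim P^{\otimes n}$ and $Y^n\sim Q^{\otimes n}$ be independent. We first define the procedures under study. Two technical results follow, one on the exact NE and one on detecting a weak frequency. We then derive the risk bounds. Proofs are in the Appendix.

\subsection{Training Procedures}

\begin{definition}[$(k,p)$-procedure]\label{def:proc}
Let $k,p\geq1$ be integers. A $(k,p)$-procedure has a random seed $\xi$, independent of the data, and states $V_{l,i}\in\{0,1\}^{kd}$ given by
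\[
V_{l,i}=\Phi_{l,i}(V_{l,i-1},X_i,Y_i,\xi),\qquad l\in[p],\ i\in[n].
\]
Here $V_{1,0}=0$, and $V_{l,0}=V_{l-1,n}$ for $l\geq2$. The output is a real function of $(V_{p,n},\xi)$. The update maps $\Phi_{l,i}$ and the output map are arbitrary.
\end{definition}

The seed, the clock $(l,i)$ and the workspace used within one update do not count as memory. For an SD $\mathsf{D}$, the minimax risk is
\[
\cR_{n,k,p}(\mathsf{D}):=\inf_{\tilde D}\sup_{(P,Q)\in\cP_M}\EE\big|\tilde D-\mathsf{D}(P,Q)\big|,
\]
where $\tilde D$ ranges over the outputs of $(k,p)$-procedures.

\begin{remark}[Scope of the model]\label{rem:model}
Consider a network of any depth whose weights, optimizer state and accumulators together occupy at most $kd$ bits.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item Stochastic gradient training on fresh samples is a $(k,1)$-procedure. Training for $p$ epochs in a fixed order, with any batch size, is a $(k,p)$-procedure. Evaluating the final objective on the training set adds one pass.
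\item Suppose gradients are summed in fixed-point arithmetic, so that the order of summation is irrelevant. Then $p$ steps on arbitrary data-independent minibatches form a $(k,p)$-procedure, because each step can be carried out in one pass. This includes reshuffling and sampling with replacement.
\end{enumerate}
\end{remark}

\subsection{Exact Maximization}

Let $\hat D_{k,n}$ be the NE of \citet{szg} for KL divergence:
\[
\hat D_{k,n}:=\sup_{g\in\cG_k^*(M)}\frac1n\sum_{i=1}^n\big[g(X_i)-e^{g(Y_i)}+1\big].
\]
The following benchmark combines Barron's approximation argument with \eqref{eq:bregman}.

\begin{prop}[Exact NE]\label{prop:exact}
For $k\geq3$ and $(P,Q)\in\cP_M$,
\[
\EE\big|\hat D_{k,n}-\KL(P\|Q)\big|\leq C\Big(k^{-1}+\sqrt{d/n}\Big).
\]
\end{prop}

\subsection{Detection of a Weak Frequency}

For $\omega\in\ZZ^d\setminus\{0\}$ and $0<\rho\leq1$, let $P_{\omega,\rho}$ have density $1+\rho\cos(2\pi\omega\cdot x)$ with respect to $U$. We draw $\omega$ from a prior whose characteristic function is small outside a very small set.

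\begin{definition}[Diffuse prior]\label{def:diffuse}
Let $\Pi$ be a finitely supported distribution on $\ZZ^d\setminus\{0\}$, and let $\Gamma>1$. Put
\[
K(y):=\EE_{\omega\sim\Pi}\,\ee(\omega\cdot y),\quad\cN:=\{y\in\TT^d:|K(y)|>1/\Gamma\}.
\]
We call $\Pi$ $\Gamma$-diffuse if $U(\cN)\leq2^{-d}\Gamma^{-3}$.
\end{definition}

\begin{theorem}[Weak frequencies are undetectable]\label{thm:detect}
Let $n,q\geq2$ be integers, let $\Gamma=(2n)^{4q}$, and let $\Pi$ be $\Gamma$-diffuse. Put $j:=3kp\wedge n$ and suppose that
\begin{equation}
0<\rho\leq\rho_0:=\frac{n^{-4/q}}{\sqrt{48qj}}. \label{eq:rho0}
\end{equation}
Let $\Psi\in[0,1]$ be the output of a $(k,p)$-procedure that reads only $X^n$. Then
\[
\Big|\EE_{U^{\otimes n}}[\Psi]-\EE_{\omega\sim\Pi}\,\EE_{P_{\omega,\rho}^{\otimes n}}[\Psi]\Big|\leq8n^{-2}.
\]
\end{theorem}

The proof expands the likelihood ratio of the memory contents in powers of $\rho$. A rank argument shows that the low-degree terms are about as small as they would be for $j$ stored samples. We then split the stream dyadically. On each interval we truncate the expansion at degree $q$ and clip it to $[0,2]$. The clipped ratios are almost multiplicative across adjacent intervals. Since true likelihood ratios are nonnegative, the clipped ratios are approximate lower bounds for them. The error grows by only a constant factor at each of the $\lceil\log_2n\rceil$ levels, and a lower bound on a likelihood ratio suffices to control TV distance.

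\begin{remark}[Relation to previous arguments]
Discarding paths on which the likelihood ratio becomes large goes back to \citet{raz}. Dyadic recursion for small-space programs goes back to \citet{nisan}, and the use of noise to truncate their expansions at low degree appears in \citet{forbes}. The product structure of a multi-pass transcript is the rectangle property of communication protocols. The rank argument is in the spirit of the lemma of \citet{chang} on large spectra.
\end{remark}

Diffuse priors can be supported on frequencies of small $\ell^1$ norm. This is what makes Theorem~\ref{thm:detect} relevant to the Barron class.

\begin{prop}[Diffuse priors at low frequency]\label{prop:prior}
For every $\Gamma>1$ there is a $\Gamma$-diffuse prior supported on vectors $\omega=(\omega',1)$, with $\omega'\in\ZZ^{d-1}\setminus\{0\}$, such that
\[
\|\omega\|_1\leq192\,\Gamma^{6/(d-1)}\log\Gamma+3.
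\]
\end{prop}

\subsection{$\ff$-Divergence Estimation}

In what follows, $C_0$ and $n_0\geq16$ are sufficiently large universal constants, and
\begin{equation}
\Lambda:=n^{C_0/\sqrt d}\log^4n,\qquad\Lambda':=\sqrt{\log n\,\log(dn)}. \label{eq:Lambda}
\end{equation}
If $d\geq\log^2n$, then $\Lambda\leq e^{C_0}\log^4n$.

\subsubsection*{KL, $\chi^2$ and squared Hellinger}

\begin{theorem}[Regular $\ff$-divergences]\label{thm:main}
Let $\ff$ be regular, $M>0$, $d\geq2$ and $n\geq n_0$.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item For all $k,p\geq1$,
\begin{equation}
\cR_{n,k,p}(\Df)\geq\frac{c}{\Lambda\sqrt{kp\wedge n}}. \label{eq:lower}
\end{equation}
This remains true if it is known that $Q=U$ and that the density of $P$ is a trigonometric polynomial with values in $[1/2,3/2]$.
\item For all $k\geq16$ and $p\geq1$,
\begin{equation}
\cR_{n,k,p}(\Df)\leq\frac{C\Lambda'}{\sqrt{k\wedge n}}. \label{eq:upper}
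\end{equation}
\end{enumerate}
\end{theorem}

The hard densities in Part (i) superpose $m$ random cosines of amplitude about $\rho$. Up to logarithms, the Barron constraint allows $m\approx1/\rho$, so the divergence is about $m\rho^2\approx\rho$. By Theorem~\ref{thm:detect}, each cosine is invisible when $\rho\approx(kp)^{-1/2}$, and the advantage is small enough to be summed over all $m$ of them. The estimator in Part (ii) stores about $k/\log k$ rounded pairs, or all $n$ if there are fewer, and computes an NE from them. We do not claim that this maximization is fast.

\begin{cor}[Model size versus sample size]\label{cor:rate}
Let $\ff$ be regular, $n\geq n_0$, and let $M>0$ and $A\geq1$ be fixed.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item If $\log^2n\leq d\leq n^A$, $p\leq\log^An$ and $k\geq16$, then
\[
\cR_{n,k,p}(\Df)=\tilde\Theta\big(k^{-1/2}+n^{-1/2}\big).
\]
\item If $\cR_{n,k,p}(\Df)\leq An^{-1/2}$, then $kp\geq cn/(A\Lambda)^2$. In particular, for each $\eta>0$ and each fixed $d\geq(3C_0/\eta)^2$, the parametric rate requires $kp\geq n^{1-\eta}$ for all large $n$.
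\end{enumerate}
\end{cor}

Both parts follow by comparing \eqref{eq:lower} with the relevant upper bound. The next corollary follows from \eqref{eq:lower}, Proposition~\ref{prop:exact} and the triangle inequality. In it, $b$ is proportional to the number of bits kept per weight of a $k$-neuron network.

\begin{cor}[Optimization error]\label{cor:opt}
Let $k\geq3$, $d\geq\log^2n$ and $n\geq n_0\vee dk^2$. The exact NE $\hat D_{k,n}$ has risk at most $C/k$ on $\cP_M$. Yet for all integers $b,p\geq1$, the output $\tilde D$ of any $(bk,p)$-procedure satisfies
\[
\sup_{(P,Q)\in\cP_M}\EE\big|\tilde D-\hat D_{k,n}\big|\geq\frac{c}{\sqrt{bkp}\,\log^4n}-\frac Ck.
\]
If $bp\log^8n=o(k)$, the worst-case optimization error thus exceeds the risk of the exact NE by an unbounded factor.
\end{cor}

\begin{remark}[Mutual information]\label{rem:mi}
Split $X\sim P$ into its first $d-1$ coordinates $X'$ and its last coordinate $X''$. Under every hard distribution both parts are uniform, so $\KL(P\|U)=I(X';X'')$. Hence \eqref{eq:lower} also holds for estimating mutual information when the marginals are known to be uniform and the joint log density lies in $\cB_M$.
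\end{remark}

\begin{remark}[Other function classes]\label{rem:classes}
For the $\chi^2$ divergence and the squared Hellinger distance, \citet{szg} impose the Barron condition on $2\big(\frac{\dd P}{\dd Q}-1\big)$ and $1-\big(\frac{\dd P}{\dd Q}\big)^{-1/2}$, respectively. For our hard pairs these functions also lie in $\cB_M$. Moreover, for any fixed $s\geq1$, \eqref{eq:lower} holds under the added condition $\int\|w\|_1^s|F|(\mathsf{d}w)\leq M$, with $\Lambda^s$ in place of $\Lambda$ and $c$ depending on $s$. See Appendix~\ref{app:lower}.
\end{remark}

\begin{remark}[The dimension matters]
Some loss in low dimension is unavoidable. Partition $\X$ into $L^d$ cubes and devote $\lfloor n/L^d\rfloor$ consecutive pairs to each. For a cube $E$, estimate $P(E)$ and $Q(E)$ by counting. Add the plug-in value of $Q(E)\ff(P(E)/Q(E))$ to a running sum, with the ratio clipped to $[e^{-2M},e^{2M}]$. This expression is Lipschitz in the two estimates, and $f\in\cB_M$ varies by at most $2M/L$ on a cube. The error is therefore $O(1/L+L^{3d/2}n^{-1/2})$. So one pass and $O(\log n)$ bits give error $O(n^{-1/(3d+2)})$, and the exponent $C_0/\sqrt d$ in \eqref{eq:Lambda} cannot be lowered below $1/(3d+2)$.
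\end{remark}

\subsubsection*{Total variation}
The optimal discriminator for TV distance is discontinuous. As before, we place the Barron condition on the log density ratio.

\begin{theorem}[TV distance]\label{thm:tv}
Let $M>0$, $d\geq2$ and $n\geq n_0$.
\begin{enumerate}[label=(\roman*),leftmargin=18pt]
\item For all $k,p\geq1$,
\[
\cR_{n,k,p}(\TV)\geq c\,\Lambda^{-1/2}(kp\wedge n)^{-1/4}.
\]
\item For all $k\geq16$ and $p\geq1$,
\[
\cR_{n,k,p}(\TV)\leq C\sqrt{\Lambda'}\,(k\wedge n)^{-1/4}.
\]
\end{enumerate}
In particular, for $d,k,p$ as in Corollary~\ref{cor:rate}(i), the risk is $\tilde\Theta(k^{-1/4}+n^{-1/4})$.
\end{theorem}

\section{Concluding Remarks}

We determined, up to logarithmic factors, the risk of memory-limited divergence estimation over the Barron class when $\log^2n\leq d\leq n^{O(1)}$ and the data are scanned polylogarithmically many times in a fixed order. In this regime, a network with $k$ neurons can represent a discriminator whose objective is within $O(1/k)$ of the KL divergence. In the worst case, however, no procedure of comparable size estimates the divergence much more accurately than $k^{-1/2}$. Samples beyond those that fit in memory give at most a logarithmic gain.

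Three questions remain open. First, we do not know whether the dependence on $p$ is sharp when $p$ is large. Second, for training that reshuffles the data, we do not know whether the bound holds with $p$ equal to the number of epochs. Our proof uses a common order of the samples. Third, the exact exponents in fixed dimension are not determined here.

\onecolumn
\appendix

We begin with the auxiliary result that controls the low-degree terms. Let $n,q,\Gamma,\Pi$ be as in Theorem~\ref{thm:detect}, and let $K,\cN$ be as in Definition~\ref{def:diffuse}. Here and in Appendix~\ref{app:detect}, expectations and norms refer to $(X^n,\omega)\sim U^{\otimes n}\otimes\Pi$ unless indicated otherwise. We write $\EE_\omega$ for the average over $\omega$ alone. For $J\subseteq[n]$ and $a\geq0$, put
\[
\chi_i:=\cos(2\pi\omega\cdot X_i),\qquad\sigma_{a,J}:=\sum_{I\subseteq J,\ |I|=a}\ \prod_{i\in I}\chi_i.
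\]
For $v\in\ZZ^n$, let $X_v:=\sum_iv_iX_i\in\TT^d$. Let $\cV_{a,J}$ be the set of $v\in\{0,\pm1\}^n$ with exactly $a$ nonzero entries, all indexed by $J$. Expanding the cosines gives
\begin{equation}
\sigma_{a,J}=2^{-a}\sum_{v\in\cV_{a,J}}\ee(\omega\cdot X_v),\qquad|\cV_{a,J}|\leq(2n)^a. \label{eq:expand}
\end{equation}
If $v^1,\ldots,v^u\in\ZZ^n$ are linearly independent, then $X_{v^1},\ldots,X_{v^u}$ are independent and uniform on $\TT^d$. Indeed, every nontrivial character of this tuple is a nontrivial character of $X^n$, and so has mean zero. In particular,
\begin{equation}
\EE|K(X_v)|=\int|K|\dd U\leq\Gamma^{-1}+U(\cN)\leq2/\Gamma\qquad\text{for every }v\in\ZZ^n\setminus\{0\}. \label{eq:Kmean}
\end{equation}

\begin{lemma}[Low-degree terms given a short summary]\label{lem:level}
Let $u\geq1$ be an integer, let $j=u\wedge n$, and let $W$ be a function of $X^n$ that takes at most $2^{ud}$ values. Let $a\geq1$, and let $r\geq2$ be an even integer with $ar\leq4q$. Then for every $J\subseteq[n]$,
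\[
\big\|\EE[\sigma_{a,J}\mid W,\omega]\big\|_r\leq(6rj)^{a/2}.
\]
\end{lemma}

\begin{proof}
Write $\cV=\cV_{a,J}$ and $L=(2n)^a$, so that $|\cV|\leq L$ and $L^r\leq\Gamma$. For each value $w$ of positive probability, define a measure and a set on $\TT^d$ by
\[
\mu_w(\cdot):=\sum_{v\in\cV}\PP(X_v\in\cdot\mid W=w),\qquad\cA_w:=\big\{y:\mu_w(y+\cN)>L/\Gamma\big\}.
\]
The total mass of $\mu_w$ is at most $L$. By Fubini's theorem, $\int\mu_w(y+\cN)\,U(\mathsf{d}y)\leq L\,U(\cN)$. Markov's inequality then gives
\begin{equation}
U(\cA_w)\leq\Gamma\,U(\cN)\leq2^{-d}\Gamma^{-2}. \label{eq:heavy}
\end{equation}
Let $\cV^*:=\{v\in\cV:X_v\in\cA_W\}$. This set depends on $X^n$ but not on $\omega$. By \eqref{eq:expand},
\begin{equation}
2^a\,\EE[\sigma_{a,J}\mid W,\omega]=Z_0+\EE[Z_1\mid W,\omega],\qquad Z_0:=\int_{\cA_W^c}\ee(\omega\cdot y)\,\mu_W(\mathsf{d}y),\quad Z_1:=\sum_{v\in\cV^*}\ee(\omega\cdot X_v). \label{eq:split}
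\end{equation}

\emph{Step 1: the term $Z_0$.} We have $|K|\leq\ind_\cN+1/\Gamma$. Hence
\[
\EE_\omega|Z_0|^2=\int_{\cA_W^c}\int_{\cA_W^c}K(y'-y)\,\mu_W(\mathsf{d}y')\,\mu_W(\mathsf{d}y)\leq\int_{\cA_W^c}\Big(\mu_W(y+\cN)+\frac L\Gamma\Big)\mu_W(\mathsf{d}y)\leq\frac{2L^2}{\Gamma}.
\]
Since $|Z_0|\leq L$, it follows that $\EE|Z_0|^r\leq2L^r/\Gamma\leq2$.

\emph{Step 2: the set $\cV^*$ has low rank.} Let $E$ be the event that the real span of $\cV^*$ has dimension greater than $j$. If $j=n$, then $E$ is empty. Otherwise $j=u$. In that case, on $E$ there are a value $w$ and linearly independent $v^1,\ldots,v^u\in\cV$ such that $X_{v^1},\ldots,X_{v^u}\in\cA_w$. The sets $\cA_w$ are deterministic, so a union bound and \eqref{eq:heavy} give
\begin{equation}
\PP(E)\leq2^{ud}L^u\big(2^{-d}\Gamma^{-2}\big)^u\leq1/\Gamma. \label{eq:rank}
\end{equation}
Off $E$, there is a set of at most $j$ coordinates such that projection onto them is injective on the span of $\cV^*$. The image of each $v\in\cV^*$ has entries in $\{0,\pm1\}$, at most $a$ of them nonzero. Therefore
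\begin{equation}
|\cV^*|\leq\sum_{b=0}^a\binom jb2^b\leq(1+2j)^a\leq(3j)^a\qquad\text{off }E. \label{eq:count}
\end{equation}

\emph{Step 3: the term $Z_1$.} Since $r$ is even,
\[
\EE_\omega|Z_1|^r=\sum_{v^1,\ldots,v^r\in\cV^*}K\big(X_{v^1-v^2+\cdots+v^{r-1}-v^r}\big).
\]
For the tuples whose alternating sum is nonzero, take absolute values and enlarge $\cV^*$ to $\cV$. By \eqref{eq:Kmean}, their expected contribution is at most $2L^r/\Gamma\leq2$.

Each remaining tuple contributes $1$. Let $\Xi$ be their number. In such a tuple, every index belongs to the support of an even number of the vectors. For an $a$-element set $I$, let $c_I\leq2^a$ be the number of $v\in\cV^*$ with support $I$. Averaging over auxiliary signs and applying Theorem~\ref{thm:bonami}, we obtain
\[
\Xi\leq\EE_\epsilon\bigg(\sum_Ic_I\prod_{i\in I}\epsilon_i\bigg)^r\leq r^{ar/2}\Big(\sum_Ic_I^2\Big)^{r/2}\leq r^{ar/2}\big(2^a|\cV^*|\big)^{r/2}.
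\]
Off $E$, this is at most $(6rj)^{ar/2}$ by \eqref{eq:count}. On $E$ we use $\Xi\leq L^r\leq\Gamma$ together with \eqref{eq:rank}. Thus $\EE|Z_1|^r\leq(6rj)^{ar/2}+3$.

By \eqref{eq:split} and conditional Jensen's inequality,
\[
\big\|\EE[\sigma_{a,J}\mid W,\omega]\big\|_r\leq2^{-a}\Big(\sqrt2+(6rj)^{a/2}+\sqrt3\Big)\leq(6rj)^{a/2}.
\]
The last step uses $a\geq1$ and $\sqrt2+\sqrt3\leq\sqrt{12}\leq(6rj)^{a/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}\label{app:exact}

The approximation step follows \citet{barron}. Let $f=\log\frac{\dd P}{\dd Q}\in\cB_M$, and write $F(\mathsf{d}w)=e^{\mathrm{i}\theta(w)}|F|(\mathsf{d}w)$. Since $f$ is real,
\begin{equation}
f(x)-f(0)=\int_{w\neq0}\big(\cos(w\cdot x+\theta(w))-\cos\theta(w)\big)\,|F|(\mathsf{d}w). \label{eq:rep}
\end{equation}
For $\lambda\geq0$, define
\begin{equation}
\varphi_{\lambda,\theta}(z):=-\int_0^z\sin(\lambda y+\theta)\dd y. \label{eq:profile}
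\end{equation}
If $w=\lambda u$, the integrand in \eqref{eq:rep} equals $\lambda\varphi_{\lambda,\theta(w)}(u\cdot x)$. Take $\lambda=|w|_\X$, so that $|u\cdot x|\leq1$ on $\X$ and $\|u\|_\infty\leq1$. For $|z|\leq1$,
\[
\varphi_{\lambda,\theta}(z)=\int_{-1}^1\sgn(y)\,\varphi_{\lambda,\theta}'(y)\,\ind\{\sgn(y)(z-y)>0\}\dd y.
\]
Let $a_k=\sqrt k\log k\geq\sqrt k$. Replacing the indicator by $\phi\big(a_k\sgn(y)(z-y)\big)$ changes the integral by at most $\int_\RR e^{-a_k|y|}\dd y=2/a_k$. Hence $f-f(0)$ is uniformly within $2M/\sqrt k$ of the mean of a random neuron $\beta\phi(w\cdot x+b)$ with $|\beta|\leq2M$ and $\|w\|_\infty\vee|b|\leq a_k$. The average of $k$ independent copies has variance at most $4M^2/k$ at each point. So some $g\in\cG_k^*(M)$ satisfies $\|f-g\|_{L^2(Q)}\leq4M/\sqrt k$. All members of $\cG_k^*(M)$ are bounded by $3M$, and \eqref{eq:bregman} gives
\[
0\leq\KL(P\|Q)-\sup_{g\in\cG_k^*(M)}\sJ(g)\leq C/k.
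\]

Since $\phi$ is a distribution function, each neuron is an average of indicators of half-spaces. Half-spaces have VC dimension $d+1$, so their Rademacher complexity is at most $C\sqrt{d/n}$ \citep[Corollary 2.2.8 and Theorem 2.6.4]{vdv}. As $\sum_i|\beta_i|\leq2M$ and $|b_0|\leq M$, we get $\Rad_n(\cG_k^*(M))\leq C\sqrt{d/n}$. Applying \eqref{eq:sym} to each of the two sample means completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:detect}}\label{app:detect}

It suffices to prove the bound for each value of the seed, so we take the procedure to be deterministic. Set
\[
\kappa:=\tfrac12n^{-4/q}\leq\tfrac12,\qquad\delta:=(2\kappa)^q=n^{-4}.
\]
Condition \eqref{eq:rho0} says that $\rho\sqrt{12qj}\leq\kappa$.

\emph{Step 1: factorization.} For an interval $J=\{i+1,\ldots,i'\}$, let
\[
W_J:=\big(V_{l,i},V_{l,i'},V_{l,n}\big)_{l\in[p]},\qquad\EE_J[\,\cdot\,]:=\EE[\,\cdot\mid W_J,\omega].
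\]
The variable $W_J$ takes at most $2^{3kpd}$ values.

Fix any set of cut positions that includes $n$, and prescribe the state at each of them in every pass. This also prescribes the initial state of every pass. By induction on the passes, the prescribed states occur if and only if the following holds for each block of samples between consecutive cuts: in every pass, the updates on that block carry the prescribed state at its left end to the prescribed state at its right end. The event is thus a product over blocks, and the factor of a block depends only on the states prescribed at its two ends.

Now split $J$ into adjacent intervals $J_1,J_2$. The samples are independent. So, given $(W_{J_1},W_{J_2})$, the blocks $(X_i)_{i\in J_1}$ and $(X_i)_{i\in J_2}$ are independent. For $s=1,2$, the conditional law of the block $J_s$ is the same as its law given $W_{J_s}$ alone. Also, $W_J$ is a function of $(W_{J_1},W_{J_2})$. Consequently, if $A_s$ is a bounded function of $\omega$ and $(X_i)_{i\in J_s}$, then
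\begin{equation}
\EE_J[A_1A_2]=\EE_J\big[\EE_{J_1}[A_1]\,\EE_{J_2}[A_2]\big]. \label{eq:factor}
\end{equation}

\emph{Step 2: truncation and clipping.} Define
\[
G_J:=\EE_J\Big[\prod_{i\in J}(1+\rho\chi_i)\Big]\geq0,\qquad T_{a,J}:=\rho^a\,\EE_J[\sigma_{a,J}],\qquad H_J:=\sum_{a=0}^qT_{a,J},\qquad\bar H_J:=(H_J\vee0)\wedge2.
\]
Note that $T_{0,J}=1$. For $1\leq a\leq q$, put $r_a:=2\lceil q/a\rceil$. Then $2\leq r_a\leq2q$ and $2q\leq ar_a\leq4q$. Lemma~\ref{lem:level} with $u=3kp$ gives
\begin{equation}
\|T_{a,J}\|_2\leq\|T_{a,J}\|_{r_a}\leq\big(\rho\sqrt{12qj}\big)^a\leq\kappa^a. \label{eq:T}
\end{equation}
In particular, $\|H_J\|_2\leq2$. Using $\sum_{a\geq1}2^{-a}=1$ and $(z-1)_+\leq z^{r_a/2}$ for $z\geq0$, we have
\[
|H_J-\bar H_J|=\big(|H_J-1|-1\big)_+\leq\sum_{a=1}^q2^{-a}\big(2^a|T_{a,J}|-1\big)_+\leq\sum_{a=1}^q2^{-a}\big(2^a|T_{a,J}|\big)^{r_a/2}.
\]
Taking $L^2$ norms and applying \eqref{eq:T} yields
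\begin{equation}
\|H_J-\bar H_J\|_2\leq\sum_{a=1}^q2^{-a}(2\kappa)^{ar_a/2}\leq\delta. \label{eq:clip}
\end{equation}

\emph{Step 3: the clipped ratios are almost multiplicative.} Let $J=J_1\cup J_2$ as in Step 1. Since $\sigma_{a,J}=\sum_{b=0}^a\sigma_{b,J_1}\sigma_{a-b,J_2}$, identity \eqref{eq:factor} gives
\[
\EE_J[H_{J_1}H_{J_2}]-H_J=\sum_{\substack{1\leq a,b\leq q\\a+b>q}}\EE_J[T_{a,J_1}T_{b,J_2}].
\]
The sum has $q(q+1)/2\leq2^q$ terms. By the Cauchy-Schwarz inequality and \eqref{eq:T}, each has $L^1$ norm at most $\kappa^q$. So the sum has $L^1$ norm at most $\delta$. Furthermore, by \eqref{eq:clip},
\[
\|H_{J_1}H_{J_2}-\bar H_{J_1}\bar H_{J_2}\|_1\leq\|H_{J_1}-\bar H_{J_1}\|_2\,\|H_{J_2}\|_2+2\,\|H_{J_2}-\bar H_{J_2}\|_1\leq4\delta.
\]
One more use of \eqref{eq:clip}, now for $J$, gives
\begin{equation}
\big\|\bar H_J-\EE_J[\bar H_{J_1}\bar H_{J_2}]\big\|_1\leq6\delta. \label{eq:mult}
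\end{equation}

\emph{Step 4: a one-sided recursion.} Let $\eta_J:=\EE(\bar H_J-G_J)_+$. If $|J|=1$, then $H_J=G_J\in[0,2]$, and so $\eta_J=0$. For $x_1,x_2\in[0,2]$ and $y_1,y_2\geq0$,
\[
x_1x_2-y_1y_2\leq x_1x_2-(x_1\wedge y_1)(x_2\wedge y_2)\leq2(x_1-y_1)_++2(x_2-y_2)_+.
\]
No upper bound on $y_1,y_2$ is needed here. By \eqref{eq:factor}, $G_J=\EE_J[G_{J_1}G_{J_2}]$. Combining these facts with \eqref{eq:mult} gives
\[
\eta_J\leq6\delta+2\eta_{J_1}+2\eta_{J_2}.
\]
Split each interval as evenly as possible. Induction on $D$ shows that $\eta_J\leq2\delta(4^D-1)$ whenever $|J|\leq2^D$. With $D=\lceil\log_2n\rceil$,
\begin{equation}
\eta_{[n]}\leq8n^2\delta-2\delta. \label{eq:eta}
\end{equation}

\emph{Step 5: conclusion.} The output $\Psi$ is a function of $W_{[n]}$ and does not depend on $\omega$. Hence $\EE_\omega\EE_{P_{\omega,\rho}^{\otimes n}}[\Psi]=\EE[\Psi G_{[n]}]$. By \eqref{eq:expand} and \eqref{eq:Kmean},
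\[
\big|\EE[\Psi(H_{[n]}-1)]\big|\leq\sum_{a=1}^q\big|\EE[\Psi\sigma_{a,[n]}]\big|\leq\sum_{a=1}^q2^{-a}\sum_{v\in\cV_{a,[n]}}\EE|K(X_v)|\leq\frac{4n^q}{\Gamma}\leq\delta,
\]
where the last step uses $q\geq2$. Together with \eqref{eq:clip} and \eqref{eq:eta}, this gives
\[
\EE[\Psi]-\EE[\Psi G_{[n]}]\leq\big|\EE[\Psi(1-H_{[n]})]\big|+\|H_{[n]}-\bar H_{[n]}\|_1+\eta_{[n]}\leq8n^2\delta=8n^{-2}.
\]
Applying the same bound to $1-\Psi$ gives the reverse inequality. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:prior}}

Put $d'=d-1$ and $\zeta=\Gamma^{-6/d'}/192$. Let $t$ be the least odd integer with $t\geq\zeta^{-1}\log\Gamma$. Let $\omega'$ be the position after $t$ steps of a simple random walk on $\ZZ^{d'}$ started at $0$, and set $\omega=(\omega',1)$. Since $t$ is odd, $\omega'\neq0$. Also $\|\omega\|_1\leq t+1\leq\zeta^{-1}\log\Gamma+3$, and
\[
|K(y)|=\bigg|\frac1{d'}\sum_{l=1}^{d'}\cos(2\pi y_l)\bigg|^t.
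\]
As $(1-\zeta)^t\leq1/\Gamma$, the average above exceeds $1-\zeta$ in absolute value when $y\in\cN$. Now $1-\cos(2\pi z)\geq8z^2$ for $|z|\leq1/2$. Thus, for $y\in\cN$, the point $(y_1,\ldots,y_{d'})\in\TT^{d'}$ is within Euclidean distance $\sqrt{\zeta d'/8}$ of either $(0,\ldots,0)$ or $(\frac12,\ldots,\frac12)$. A ball of radius $\beta\sqrt{d'}$ in $\RR^{d'}$ has volume at most $(2\pi e\beta^2)^{d'/2}$, and $2\pi e/8<3$. Therefore
\[
U(\cN)\leq2(3\zeta)^{d'/2}=2\cdot8^{-(d-1)}\Gamma^{-3}\leq2^{-d}\Gamma^{-3},
\]
where the last step uses $d\geq2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}, Part (i)}\label{app:lower}

\emph{Step 1: parameters.} Let $q:=4\lceil\sqrt d\wedge\log n\rceil$ and $\Gamma:=(2n)^{4q}$. Let $\Pi$ be the prior of Proposition~\ref{prop:prior}, and let $j$ and $\rho_0$ be as in Theorem~\ref{thm:detect}. Denote by $\tau$ the maximum of $1+2\pi\|\omega\|_1$ over the support of $\Pi$. Since $4\leq q\leq8(\sqrt d\wedge\log n)$, we have
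\[
\log\Gamma\leq64\log^2n,\qquad\Gamma^{6/(d-1)}\leq(2n)^{48q/d}\leq(2n)^{384/\sqrt d}.
\]
Since $q\geq4(\sqrt d\wedge\log n)$, we also have $n^{4/q}\leq e\,n^{1/\sqrt d}$. It follows that
\begin{equation}
\tau\leq Cn^{384/\sqrt d}\log^2n,\qquad\rho_0\geq c\,n^{-1/\sqrt d}(j\log n)^{-1/2}. \label{eq:params}
\end{equation}
Set
\[
M_0:=M\wedge1,\qquad\rho:=\rho_0\wedge\frac{M_0}{\tau},\qquad m:=\Big\lfloor\frac{M_0}{\rho\tau}\Big\rfloor\geq1.
\]
For $C_0\geq768$, \eqref{eq:params} gives
\begin{equation}
m\rho^2\geq\frac{M_0\rho}{2\tau}=\frac{M_0\rho_0}{2\tau}\wedge\frac{M_0^2}{2\tau^2}\geq\frac{c}{\Lambda\sqrt{kp\wedge n}}. \label{eq:signal}
\end{equation}
If $\rho<\rho_0$, then $m=1$. So in either case $m\leq1/\rho_0\leq20n^{3/2}\sqrt{\log n}$. We choose the universal constant $n_0$ so that, for $n\geq n_0$,
\begin{equation}
8m/n^2\leq1/4. \label{eq:m}
\end{equation}

\emph{Step 2: the hard distributions.} Draw $\omega_1,\ldots,\omega_m$ independently from $\Pi$. For $0\leq l\leq m$, put
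\[
h_l(x):=\frac\rho2\sum_{i=1}^l\cos(2\pi\omega_i\cdot x),\qquad\dd P_l:=(1+h_l)\dd U.
\]
We have $\int h_l\dd U=0$ and $|h_l|\leq m\rho/2\leq1/2$. Thus each $P_l$ is a probability measure, and $P_0=U$.

For a Fourier series $g(x)=\sum_{\nu\in\ZZ^d}\hat g(\nu)\ee(\nu\cdot x)$, let
\[
\|g\|_{\mathsf A}:=\sum_\nu\big(1+2\pi\|\nu\|_1\big)|\hat g(\nu)|.
\]
The weight is submultiplicative, so $\|gg'\|_{\mathsf A}\leq\|g\|_{\mathsf A}\|g'\|_{\mathsf A}$. A real $g$ with $\|g\|_{\mathsf A}\leq M$ lies in $\cB_M$. Since $\|h_l\|_{\mathsf A}\leq m\rho\tau/2\leq M_0/2$, the power series of the logarithm gives
\begin{equation}
\|\log(1+h_l)\|_{\mathsf A}\leq\sum_{i\geq1}(M_0/2)^i\leq M_0. \label{eq:algebra}
\end{equation}
Hence $(P_l,U)\in\cP_M$ for every realization of the frequencies.

\emph{Step 3: indistinguishability.} Let $\Psi\in[0,1]$ be the output of a $(k,p)$-procedure. Let $s_l$ be its mean when $X^n\sim P_l^{\otimes n}$ and $Y^n\sim U^{\otimes n}$, averaged over the frequencies. We claim that $|s_l-s_{l-1}|\leq8n^{-2}$ for each $l\in[m]$.

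Let $R$ be the probability measure with density $1+2h_{l-1}\geq0$. Then
\[
P_{l-1}=\tfrac12R+\tfrac12U,\qquad P_l=\tfrac12R+\tfrac12P_{\omega_l,\rho}.
\]
We build a new $(k,p)$-procedure. Its seed consists of the original seed, the frequencies $\omega_1,\ldots,\omega_{l-1}$, a sample $Y^n\sim U^{\otimes n}$, a sample $Z^n\sim R^{\otimes n}$, and $n$ fair coins. Whenever it reads $X_i$, it feeds the original procedure $(X_i,Y_i)$ or $(Z_i,Y_i)$, according to the $i$th coin. The seed is the same in all passes, so the original procedure sees the same data in each pass. The mean output is $s_{l-1}$ when $X^n\sim U^{\otimes n}$. It is $s_l$ when $\omega\sim\Pi$ and $X^n\sim P_{\omega,\rho}^{\otimes n}$. Theorem~\ref{thm:detect} proves the claim. By \eqref{eq:m},
\begin{equation}
|s_m-s_0|\leq1/4. \label{eq:hybrid}
\end{equation}

\emph{Step 4: from testing to estimation.} Let $\mathsf{D}$ be an SD with $\mathsf{D}(U,U)=0$. Suppose that $\mathsf{D}(P_m,U)\geq\Delta>0$ with probability at least $3/4$ over the frequencies. Let $\tilde D$ be the output of a $(k,p)$-procedure whose risk is at most $\varepsilon$ at $(U,U)$ and at every $(P_m,U)$. Take $\Psi=\ind\{\tilde D\geq\Delta/2\}$. By Markov's inequality, $s_0\leq2\varepsilon/\Delta$ and $s_m\geq3/4-2\varepsilon/\Delta$. Then \eqref{eq:hybrid} forces $\varepsilon\geq\Delta/8$, and so
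\begin{equation}
\cR_{n,k,p}(\mathsf{D})\geq\Delta/8. \label{eq:lecam}
\end{equation}

Each cosine has squared $L^2(U)$ norm $1/2$, and the inner product of any two is nonnegative. Thus $\int h_m^2\dd U\geq m\rho^2/8$ for every realization. As $\int h_m\dd U=0$ and $|h_m|\leq1/2$, Taylor's theorem gives
\[
\Df(P_m\|U)\geq\frac12\min_{[1/2,3/2]}\ff''\cdot\int h_m^2\dd U\geq c\,m\rho^2.
\]
Now \eqref{eq:signal} and \eqref{eq:lecam} prove \eqref{eq:lower}. \hfill$\square$

\smallskip
\emph{Justification of Remarks \ref{rem:mi} and \ref{rem:classes}.} Every frequency has the form $(\omega',1)$ with $\omega'\neq0$. So $h_m$ integrates to zero over the last coordinate, and also over the first $d-1$ coordinates. Both marginals of $P_m$ are therefore uniform. The functions $2h_m$ and $1-(1+h_m)^{-1/2}$ have $\mathsf A$-norm at most $M_0$. For the second, argue as in \eqref{eq:algebra}, since its power series coefficients are at most $1$ in absolute value. For smoothness of order $s$, use the submultiplicative weight $(1+2\pi\|\nu\|_1)^s$ and replace $\tau$ by $\tau^s$ in the definitions of $\rho$ and $m$. Then \eqref{eq:signal} holds with $\Lambda^s$ in place of $\Lambda$, and the rest of the proof is unchanged.

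\subsection{Proof of Theorem \ref{thm:main}, Part (ii)}\label{app:upper}

Let $\ell:=\lceil\frac12\log_2k\rceil$ and $N:=n\wedge\lfloor k/(2\ell)\rfloor\geq2$. In its first pass, the procedure stores the first $N$ pairs, with each coordinate rounded to $\ell$ bits. This takes $2N\ell d\leq kd$ bits. Each coordinate moves by at most $2^{-\ell}\leq N^{-1/2}$. The state is not changed afterwards. Put $\varepsilon_N:=\sqrt{\log(dN)/N}$. Since $(\log k)/k$ is decreasing for $k\geq3$,
\begin{equation}
\varepsilon_N\leq C\Lambda'(k\wedge n)^{-1/2}. \label{eq:epsN}
\end{equation}

For $w\neq0$ and $\theta\in[0,2\pi]$, define the cosine neuron
\[
\psi_{w,\theta}(x):=\frac{\cos(w\cdot x+\theta)-\cos\theta}{\|w\|_1}.
\]
On $\X$ it is bounded by $1$ and is $1$-Lipschitz for $\|\cdot\|_\infty$. Let
\[
\cC_N:=\Big\{b_0+\sum_{i=1}^N\beta_i\psi_{w_i,\theta_i}:\ |b_0|\leq M,\ |\beta_i|\leq2M/N\Big\}.
\]
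Members of $\cC_N$ are bounded by $3M$ and are $2M$-Lipschitz. Let $\hat\sJ$ be the objective \eqref{eq:J} with expectations replaced by averages over the stored points. The output is $\tilde D:=\sup_{g\in\cC_N}\hat\sJ(g)$.

\begin{lemma}\label{lem:rad}
$\Rad_N(\cC_N)\leq C\varepsilon_N$.
\end{lemma}

\begin{proof}
It suffices to bound the complexity of the class of single neurons. Write $w=\lambda u$ with $\|u\|_1=1$. Then $\psi_{w,\theta}(x)=\varphi_{\lambda,\theta}(u\cdot x)$, with $\varphi_{\lambda,\theta}$ as in \eqref{eq:profile}. If $\lambda>\sqrt N$, then $|\psi_{w,\theta}|\leq2/\sqrt N$. For $|z|\leq1$, the value $\varphi_{\lambda,\theta}(z)$ is $1$-Lipschitz in each of $\lambda$ and $\theta$. So, at an additive cost of $2/\sqrt N$, we may restrict $(\lambda,\theta)$ to a grid of mesh $N^{-1/2}$ in $[0,\sqrt N]\times[0,2\pi]$. The grid has at most $CN^{3/2}$ points.

Fix a grid point and $x_1,\ldots,x_N\in\X$. The function $\varphi_{\lambda,\theta}$ is $1$-Lipschitz and vanishes at $0$. By contraction,
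\[
\EE\sup_{\|u\|_1=1}\bigg|\frac1N\sum_{i=1}^N\epsilon_i\varphi_{\lambda,\theta}(u\cdot x_i)\bigg|\leq2\,\EE\bigg\|\frac1N\sum_{i=1}^N\epsilon_ix_i\bigg\|_\infty\leq2\sqrt{\frac{2\log(2d)}N}.
\]
Changing one sign changes the supremum by at most $2/N$. By the bounded differences inequality, the centered supremum is subgaussian with variance proxy $1/N$. Maximizing over the grid therefore adds at most $C\sqrt{(\log N)/N}$.
\end{proof}

The functions $\gamma_1,\gamma_2$ are Lipschitz on $[-3M,3M]$, so rounding changes the empirical objective by at most $CN^{-1/2}$. Lemma~\ref{lem:rad} and \eqref{eq:sym} then give
\begin{equation}
\EE\sup_{g\in\cC_N}\big|\hat\sJ(g)-\sJ(g)\big|\leq C\varepsilon_N. \label{eq:unif}
\end{equation}
Let $f=\log\frac{\dd P}{\dd Q}$. By \eqref{eq:rep}, $f-f(0)$ is the integral of $\psi_{w,\theta(w)}$ against the measure $\|w\|_1|F|(\mathsf{d}w)$, whose mass is at most $2M$. Sampling $N$ neurons as in Appendix~\ref{app:exact} produces $g\in\cC_N$ with $\|f-g\|_{L^2(Q)}^2\leq4M^2/N$. By \eqref{eq:bregman},
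\begin{equation}
0\leq\Df(P\|Q)-\sup_{g\in\cC_N}\sJ(g)\leq C/N. \label{eq:approx}
\end{equation}
Combining \eqref{eq:epsN}, \eqref{eq:unif} and \eqref{eq:approx} proves \eqref{eq:upper}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:tv}}

\emph{Part (i).} We use the distributions of Appendix~\ref{app:lower}. Let $S(x):=\sum_{i=1}^m\cos(2\pi\omega_i\cdot x)$, so that $\TV(P_m,U)=\frac\rho4\int|S|\dd U$. For fixed $x$, the summands are i.i.d., lie in $[-1,1]$, and have mean $\operatorname{Re}K(x)$. Their centered sum has fourth moment at most $4m+3m^2\leq7m^2$. By \eqref{eq:Kmean}, $\int|K|^4\dd U\leq2/\Gamma$. By \eqref{eq:m}, $m^2\leq n^4\leq\Gamma$. Hence
\[
\EE\int S^4\dd U\leq8\Big(7m^2+m^4\int|K|^4\dd U\Big)\leq72m^2.
\]
So $\int S^4\dd U\leq288m^2$ with probability at least $3/4$. We always have $\int S^2\dd U\geq m/2$. On the event just described, H\"older's inequality gives
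\[
\int|S|\dd U\geq\frac{\big(\int S^2\dd U\big)^{3/2}}{\big(\int S^4\dd U\big)^{1/2}}\geq\frac{\sqrt m}{48}.
\]
Thus \eqref{eq:lecam} applies with $\Delta=\sqrt{m\rho^2}/192$, and \eqref{eq:signal} gives the claim.

\emph{Part (ii).} Store the data as in Appendix~\ref{app:upper}, and let $\sJ,\hat\sJ$ be the KL objectives. As a function of the stored bits, choose $\hat g\in\cC_N$ with $\hat\sJ(\hat g)\geq\sup_{\cC_N}\hat\sJ-1/N$. By \eqref{eq:bregman}, \eqref{eq:unif} and \eqref{eq:approx},
\[
\EE\|\hat g-f\|_{L^2(Q)}^2\leq C\,\EE\big[\KL(P\|Q)-\sJ(\hat g)\big]\leq C\varepsilon_N.
\]
Let $\gamma(z):=|e^z-1|/2$, so that $\TV(P,Q)=\EE_Q[\gamma\circ f]$. The output $\tilde D$ is the average of $\gamma\circ\hat g$ over the stored points from $Y^n$. Since $\gamma$ is Lipschitz on $[-3M,3M]$, Lemma~\ref{lem:rad}, \eqref{eq:sym} and the rounding bound give
\[
\EE\big|\tilde D-\TV(P,Q)\big|\leq C\varepsilon_N+C\,\EE\|\hat g-f\|_{L^2(Q)}\leq C\big(\varepsilon_N+\sqrt{\varepsilon_N}\big).
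\]
The error is also bounded by a constant, so it is at most $C\sqrt{\varepsilon_N}$. The claim follows from \eqref{eq:epsN}. \hfill$\square$

\end{document}
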